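# The Gaussian Relay Channel with Unknown Noise Correlation: A Constant Gap for Real Channels and an Unbounded Gap for Complex Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the three-node Gaussian relay channel when the gains are known but no node knows the correlation between the relay noise and the destination noise. Existing constant-gap schemes tune the relay's quantizer to this correlation. For the real-valued channel and any set of possible correlations in $(-1,1)$, it is shown that a single code comes within $\frac12\log_2 3$ bits of the smallest cut-set bound over the set. The relay injects a weak signal into the channel and quantizes the difference between its observation and that signal. In contrast, ordinary noisy network coding, with any inputs and any quantizer, can have an unbounded gap when just two correlations are possible. For the complex-valued channel, no code guarantees a constant gap. When the two source links have equal gains, there is a circle of correlations over which the capacity is exactly that of the direct link, although the relay can add arbitrarily many bits at each known point of the circle.

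## I. Introduction

The capacity of the Gaussian relay channel is unknown, but for independent noises several simple strategies approach it to within a constant number of bits [2]–[5]. A common interferer makes the noises at the relay and at the destination correlated, and the relay can then help the destination cancel its noise. However, the relay cannot measure the correlation, because the distribution of its own observations does not depend on it.

Achievable rates for a known correlation were derived in [6]. Zhou and Yu [1] proved that noisy network coding is within $\frac12\log_2 3$ bits of capacity if the quantization variance is set to $2(1-\rho^2)$, where $\rho$ is the correlation. They argued that the quantizer must depend on $\rho$. They also showed that decode-and-forward and single-tap amplify-and-forward can have an unbounded gap. The half-bit guarantee of [4] for compress-and-forward also carries over to a known $\rho$ (see Section II). Modulo quantization for highly correlated noises is developed in [7]. Relay channels with uncertain statistics are studied in [8], [9]. To our knowledge, no earlier work decides whether a constant gap is possible when the correlation is unknown.

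This paper answers that question for known gains and a correlation that is fixed over time. For the real channel, the constant of [1] is attained with no knowledge of $\rho$ (Theorem 1). If the sign of $\rho$ is known, one quantizer suffices and the gap is at most half a bit (Theorem 2). If the sign is unknown, ordinary noisy network coding can lose half of the relay's contribution, and so can every code that uses a digital relay link (Theorem 3). For the complex channel with equal source gains, three possible correlations can force an unbounded gap for all codes, and a circle of correlations makes the relay useless (Theorem 4).

Layered quantization [10], [11] and treating some relay signals as noise [8], [12] are known techniques. The new ingredient in Theorem 1 is that one layer quantizes a signal containing the other layer's transmission. The converses add Fano bounds over several channel states, a device used for example in [13].

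## II. Channel Model

We use the model of [1], writing $a=h_{SR}$, $b=h_{RD}$ and $c=h_{SD}$:

$$Y_R=aX+Z_R,\qquad Y=cX+bX_R+Z,\qquad Z=\rho Z_R+\sigma W. \tag{1}$$

Here $\sigma^2=1-\rho^2$, and $Z_R,W$ are independent $\mathcal N(0,1)$ variables, i.i.d. in time. The source and the relay each have expected average power at most one. The relay symbol at time $i$ is a function of $Y_R^{i-1}$. Sign changes allow us to assume $a,b,c\ge0$. All signals are real except in Section IV-B, and logarithms are to base 2.

The correlation lies in a nonempty set $\mathcal U\subseteq(-1,1)$. The encoder, the relay and the (possibly randomized) decoder may depend on the gains and on $\mathcal U$, but not on $\rho$. The capacity $C(\mathcal U)$ is the supremum of the rates at which the error probability can be made to vanish uniformly over $\mathcal U$. All converses below hold even if the decoder knows $\rho$.

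Define

$$x=\frac{1+\rho}2,\quad y=\frac{1-\rho}2,\quad \alpha=\frac{a+c}2,\quad \beta=\frac{|a-c|}2,$$

$$A=1+c^2,\qquad N=1+c^2+b^2,\qquad F(x,y)=xy+\alpha^2y+\beta^2x .$$

The half-sum and half-difference of $Z_R$ and $Z$ are independent, with variances $x$ and $y$. The signal-to-noise ratio across the broadcast cut is

$$S(\rho)=\frac{a^2+c^2-2\rho ac}{1-\rho^2}=\frac{\alpha^2}{x}+\frac{\beta^2}{y}.$$

Let $S=\inf_{\rho\in\mathcal U}S(\rho)$. The infimum over $\mathcal U$ of the cut-set bound [1], [6] gives

$$C(\mathcal U)\le\overline C(\mathcal U)=\max_{0\le r\le1}\frac12\log\Big(1+\min\{c^2+b^2+2rbc,\ (1-r^2)S\}\Big). \tag{2}$$

For a known $\rho$, both (2) and the compress-and-forward rate of [1, Corollary 1] depend on $(a,\rho)$ only through $S(\rho)$. This is why the half-bit result of [4] extends to that case.

## III. Within Constant Bits of the Capacity

The difficulty is greatest when $a\approx c$. Near $\rho=-1$, the direct observation $cX+Z$ determines $Y_R$ up to the term $(a+c)X$. Near $\rho=1$, it determines $Y_R$ up to the much smaller term $(a-c)X$. A coarse description of $Y_R$ is useless in the second case, while a fine description can be mostly noise in the first.

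To serve both cases, the relay transmits $bX_R=X_1+X_2$. The weak signal $X_2$ carries a fine description of $Y_R$. The signal $X_1$ carries a coarse description of $Y_R-X_2$.

- If $Z\approx-Z_R$, the disturbance $Z_R-X_2$ in the coarse description is nearly the negative of the destination's disturbance $Z+X_2$. The destination cancels it without decoding $X_2$.
- If $Z\approx Z_R$, the destination effectively observes $Y_R+X_2$. The same coarse description now reveals $X_2$, and with it the fine description.

**Theorem 1.** *For the real channel (1), with any known gains and any nonempty $\mathcal U\subseteq(-1,1)$,*

$$C(\mathcal U)\ \ge\ \overline C(\mathcal U)-\tfrac12\log3 .$$

The proof uses two lemmas. The first computes the rate of the scheme, and the second chooses its parameters. Define

$$M_0(\rho)=\frac{\min\{N,\ A+F(x,y)/v\}}{1+xy/v},$$

$$M_1(\rho)=\frac{\min\{N,\ A+t+F(x,y+t)/w\}}{1+t+x(y+t)/w},$$

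$$M_2(\rho)=\frac{\min\{N-t,\ A+F(x,y)/v,\ A+t+F(x,y+t)/w\}}{1+xy/v}.$$

**Lemma 1.** *For every $v>0$, $C(\mathcal U)\ge\inf_{\rho\in\mathcal U}\frac12\log M_0(\rho)$. For every $0<t<b^2$ and $0<v<w$,*

$$C(\mathcal U)\ge\inf_{\rho\in\mathcal U}\tfrac12\log\max\{M_1(\rho),M_2(\rho)\}. \tag{3}$$

*Proof.* We use the noisy network coding theorem [5, Theorem 1], with the usual discretization and treatment of power constraints for Gaussian channels. Suppose that relays $i\in\mathcal K$ have observations $Y_i$ and descriptions $\hat Y_i$, and that their inputs $X_i$ and the source input $X$ are independent. A rate is achievable if, for every $\mathcal T\subseteq\mathcal K$, it is less than

$$I(X,X_{\mathcal T};Y,\hat Y_{\mathcal T^c}\mid X_{\mathcal T^c})-I(Y_{\mathcal T};\hat Y_{\mathcal T}\mid X,X_{\mathcal K},\hat Y_{\mathcal T^c},Y).$$

When $\hat Y_i=Y_i+e_i$ with independent noises $e_i$, this equals

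$$h(Y,\hat Y_{\mathcal T^c}\mid X_{\mathcal T^c})+\sum_{i\in\mathcal T}h(e_i)-h(Y,\hat Y_{\mathcal K}\mid X,X_{\mathcal K}). \tag{4}$$

The proof in [5, Section III] shows that the error probability vanishes on average over codebooks drawn independently for each node and each block. The operation of relay $i$ depends only on the law of $(X_i,Y_i,\hat Y_i)$. In our application this law does not involve $\rho$.

*One layer.* Take standard Gaussian inputs and $\hat Y_R=Y_R+e$ with $e\sim\mathcal N(0,4v)$. The covariance determinant of $(cX+Z,\hat Y_R)$ is $4(F(x,y)+vA)$. Given $X$, it is $4(xy+v)$. Hence (4) gives $\frac12\log M_0$, which is the rate in [1] with quantization variance $4v$.

*Two layers.* Let the relay simulate two relays, with inputs $X_1\sim\mathcal N(0,b^2-t)$ and $X_2\sim\mathcal N(0,t)$, and transmit $X_R=(X_1+X_2)/b$. Their observations are $Y_R-X_2$ and $Y_R$, and their descriptions are

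$$\hat Y_1=Y_R-X_2+e_1,\qquad \hat Y_2=Y_R+e_2 .$$

Here $e_1\sim\mathcal N(0,4w)$ and $e_2\sim\mathcal N(0,4w')$, where $1/w+1/w'=1/v$. We analyze two decoders for this one ensemble.

The first decoder treats $X_2$ as noise. In each block, relay 2 selects a codeword from a fresh codebook, using an index determined by earlier blocks. Over the ensemble, its transmitted sequence is therefore i.i.d. and independent of the message, the channel noises and the other nodes' codebooks. Thus (4) applies with $\mathcal K=\{1\}$ and noises $(Z_R-X_2,\ Z+X_2)$, whose half-sum and half-difference have variances $x$ and $y+t$. We get

$$\det\operatorname{Cov}(Y,\hat Y_1\mid X_1)=4\big(F(x,y+t)+w(A+t)\big), \tag{5}$$

$$\det\operatorname{Cov}(Y,\hat Y_1\mid X,X_1)=4\big(x(y+t)+w(1+t)\big),$$

and the resulting rate is $\frac12\log M_1$.

The second decoder uses $\mathcal K=\{1,2\}$. The last entropy in (4) has covariance determinant $16ww'(1+xy/v)$. Each cut therefore has the value $\frac12\log\big(L_{\mathcal T}/(1+xy/v)\big)$, where

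$$L_{\{1,2\}}=N,\quad L_{\{1\}}\ge N-t,\quad L_{\{2\}}=A+t+\frac{F(x,y+t)}w,\quad L_\emptyset=A+\frac{F(x,y)}v .$$

The bound on $L_{\{1\}}$ follows from $h(Y,\hat Y_2\mid X_2)\ge h(Y\mid X_2)+h(e_2)$, and $L_{\{2\}}$ follows from (5). The resulting rate is at least $\frac12\log M_2$.

By a union bound, the claimed rates are achievable when $\mathcal U$ is finite and the decoder knows $\rho$. It remains to remove these two assumptions.

*Arbitrary sets.* Let $R$ be below the claimed infimum. Let the destination add independent noise $\tau G$, with $G$ standard Gaussian. The expressions (4) are uniformly continuous in $(\rho,\tau)\in[-1,1]\times[0,1]$, because all the determinants are positive. We can thus fix $\tau>0$ so that $R$ stays below the resulting rate for every $\rho\in\mathcal U$.

Given $\epsilon>0$, choose a finite $\mathcal U'\subseteq\mathcal U$ such that each $\rho$ in the closure of $\mathcal U$ has a $\rho'\in\mathcal U'$ with

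$$(\rho-\rho')^2+(\sigma-\sigma')^2\le\epsilon^2\tau^2 .$$

By the finite case and Fano's inequality, some code of length $n$, with uniform message $\omega$, satisfies $I(\omega;Y^n_{\rho'}+\tau G^n)\ge n(R-\epsilon)$ for all $\rho'\in\mathcal U'$.

We next use a continuity estimate of the type in [14]. Let $B,B'$ be square-integrable vectors, jointly independent of $G^n$, with $\mathbb E\|B-B'\|^2\le n\epsilon^2\tau^2$. Let $p$ be the density of $B+\tau G^n$. The Hessian of $-\ln p$ is at most $\tau^{-2}I$, and $\mathbb E\|\nabla\ln p(B+\tau G^n)\|^2\le n/\tau^2$. Taylor's formula and the Cauchy–Schwarz inequality give

$$h(B'+\tau G^n)\le\mathbb E[-\log p(B'+\tau G^n)]\le h(B+\tau G^n)+n(\epsilon+\epsilon^2/2)\log e .$$

The difference $Y_\rho-Y_{\rho'}=(\rho-\rho')Z_R+(\sigma-\sigma')W$ is independent of $\omega$. The estimate therefore applies both with and without conditioning on $\omega$. Hence $I(\omega;Y_\rho^n+\tau G^n)\ge n(R-O(\epsilon))$ on the closure of $\mathcal U$.

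Regard $\omega\mapsto Y_\rho^n+\tau G^n$ as one use of a new channel. This channel is continuous in $\rho$ in total variation. By compactness, one finite partition of its output preserves the mutual information bound, up to a further $\epsilon$, for all $\rho\in\mathcal U$.

The compound channel theorem [15], [16, Ch. 10] applies to any family of channels with common finite alphabets. It achieves the infimum of the uniform-input mutual informations with a single decoder and codewords of uniform composition. Such codewords preserve both power constraints. Letting $\epsilon\to0$ completes the proof. ∎

For a target rate $\frac12\log M$, write $P=M-1$ and

$$k=\frac{P-c^2}{S-P},\qquad g(\rho)=\alpha^2y+\beta^2x-Pxy .$$

Rearranging terms shows that

$$A+F(x,y)/v\ge M(1+xy/v)\iff g(\rho)\ge(P-c^2)v. \tag{6}$$

**Lemma 2.** *If $c^2<P\le S/3$ and $N\ge M(1+\sqrt k)^2$, then $C(\mathcal U)\ge\frac12\log M$.*

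*Proof.* Decode-and-forward [2] achieves $\frac12\log\min\{1+a^2,N\}$ uniformly in $\rho$, since its error analysis uses only the marginal noise laws. We may therefore assume $P>\max\{a,c\}^2=(\alpha+\beta)^2$. Since $\beta\le\alpha$,

$$\alpha^2+\beta^2\le P,\qquad \beta^2\le P/4,\qquad S-\alpha^2\ge2P. \tag{7}$$

Also $\alpha>0$, because $S>0$.

On $0<x\le\frac12$, the function $\alpha^2/x+\beta^2/y$ decreases from infinity to $2(\alpha^2+\beta^2)<S$. Let $x_0<\frac12$ be the point where it equals $S$, and put $y_0=1-x_0$. Then $0\notin\mathcal U$, and every negative $\rho\in\mathcal U$ has $x\le x_0$. From $\alpha^2/x_0=S-\beta^2/y_0$ and (7),

$$\alpha^2\le x_0S\le\alpha^2+\beta^2,\qquad \alpha^2/x_0\ge S-P/2. \tag{8}$$

Choose

$$t=\sqrt k,\qquad w=\frac{x_0(y_0+t)}{t(1+t)},\qquad v=\frac{\beta^2}{kS}.$$

Note that $0<t<1$ and $b^2>N-M\ge2t$.

*Negative correlations.* We show that $M_1(\rho)\ge M$. Since $x(1+t-x)$ increases on $[0,\frac12]$,

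$$x(y+t)/w\le t+k. \tag{9}$$

So the denominator of $M_1$ is at most $(1+t)^2\le N/M$. The remaining condition for $M_1\ge M$ rearranges to

$$(\alpha^2-Px)(y+t)+\beta^2x\ \ge\ w(P-c^2+Pt)=x_0(y_0+t)\,\frac{t(S-P)+P}{1+t}.$$

Because $x\le x_0$ and $y\ge y_0$, it suffices that

$$\frac{\alpha^2}{x_0}\ \ge\ P+\frac{t(S-P)+P}{1+t}=S-\frac{S-2P}{1+t}.$$

This follows from (8), since $(S-2P)/(1+t)\ge P/2$.

If $\beta=0$, then $S(\rho)\le2\alpha^2<S$ for $\rho>0$, so $\mathcal U$ has no positive element. In that case (3), with any $v\in(0,w)$, finishes the proof. Assume from now on that $\beta>0$.

*The condition (6).* Every $\rho\in\mathcal U$ satisfies $Sxy\le\alpha^2y+\beta^2x$, and $\alpha^2y+\beta^2x\ge\beta^2$. Hence

$$g(\rho)\ge(1-P/S)\beta^2=(P-c^2)v,$$

so both inequalities in (6) hold throughout $\mathcal U$.

*Positive correlations.* Here $x>\frac12$, so $\beta^2/y\ge S-2\alpha^2\ge\alpha^2$. It follows that

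$$(S-\alpha^2)xy\le\alpha^2y^2+\beta^2x\le\beta^2 .$$

With (7), this gives

$$\frac{xy}{v}\le\frac{kS}{S-\alpha^2}\le\frac{3k}2\le t+k. \tag{10}$$

Moreover, since $M\ge1$,

$$N-t\ge M(1+t+k). \tag{11}$$

If $v\ge w$, then (9) gives $xy/v\le t+k$ for negative $\rho$ as well. By (6), (10) and (11), $M_0\ge M$ on all of $\mathcal U$, and one layer suffices.

If $v<w$, we use (3) and show that $M_2(\rho)\ge M$ for positive $\rho$. Two of its three conditions follow from (6), (10) and (11). For the third, by (10), it suffices to show that

$$F(x,y+t)\ \ge\ w\Big(P-c^2+\frac{MkS}{S-\alpha^2}\Big). \tag{12}$$

The left side is at least $t(x+\alpha^2)+\beta^2\ge t(\frac12+\alpha^2+\beta^2)$. Put $\theta=x_0/(1+t)$, so that $wk=tx_0(1-\theta)$. The right side of (12) equals

$$t(1-\theta)\left[x_0S\Big(1+\frac{P\alpha^2}{S(S-\alpha^2)}\Big)+\frac{x_0S}{S-\alpha^2}\right].$$

By (7) and (8),

$$\frac{P\alpha^2}{S(S-\alpha^2)}\le\frac{x_0}2\le\theta,\qquad x_0S\le\alpha^2+\beta^2,\qquad \frac{x_0S}{S-\alpha^2}\le\frac12 .$$

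The right side of (12) is therefore at most $t(\alpha^2+\beta^2+\frac12)$, as required. ∎

*Proof of Theorem 1.* Define $M$ by $\overline C(\mathcal U)=\frac12\log(3M)$. If $P\le c^2$, direct transmission suffices. Otherwise, (2) provides an $r\in[0,1]$ with

$$c^2+b^2+2rbc\ge3P+2,\qquad (1-r^2)S\ge3P+2 .$$

Let $u=P/S$. Then $u\le\frac13$ and $r^2\le1-3u$. Put

$$D=\frac{7-9u}4\ge1,\qquad z=\sqrt{1-c^2/P}\in(0,1],$$

so that $k=z^2u/(1-u)$. The inequality $2rbc\le\frac43c^2+\frac34r^2b^2$ yields

$$b^2\ \ge\ P\,\frac{2+7z^2}{3D}+\frac2D. \tag{13}$$

We claim that, for every $z\ge0$ and $k=z^2u/(1-u)$,

$$z^2+k+2\sqrt k\ \le\ \frac{2+7z^2}{3D}. \tag{14}$$

The right side minus the left side is

$$\frac{7-u}{12D(1-u)}\,z^2-2\sqrt{\frac u{1-u}}\;z+\frac2{3D}.$$

This quadratic is nonnegative if $uD^2\le(7-u)/18$. On $[0,\frac13]$, the maximum of $uD^2$ is $343/972$, attained at $u=7/27$. On the same interval, $(7-u)/18\ge360/972$. This proves (14).

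Applying (14) at $z=1$, and noting that $k$ increases with $z$, gives $k+2\sqrt k\le3/D-1\le2/D$. Substituting this and (14) into (13), we obtain

$$b^2\ge P-c^2+M(k+2\sqrt k).$$

This is the condition $N\ge M(1+\sqrt k)^2$ of Lemma 2. ∎

The set $\mathcal U$ need not represent any prior knowledge, because it can be determined by the target rate.

**Corollary 1.** *Fix the gains of the real channel, a rate $R$ and $\delta>0$. One sequence of rate-$R$ codes is uniformly reliable over all $\rho\in(-1,1)$ whose cut-set bound is at least $R+\frac12\log3+\delta$.*

*Proof.* Apply Theorem 1 to the set of these $\rho$. ∎

When the sign of the correlation is known, the second layer is unnecessary.

**Theorem 2.** *For the real channel with $\mathcal U\subseteq(-1,0]$ or $\mathcal U\subseteq[0,1)$, we have $C(\mathcal U)\ge\overline C(\mathcal U)-\frac12$. This is achieved by direct transmission, decode-and-forward, or the one-layer scheme.*

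*Proof.* Define $M$ by $\overline C(\mathcal U)=\frac12\log(2M)$. Then $M\le N$, so as before we may assume $P>\max\{a,c\}^2$. By (2) and $2rbc\le c^2+r^2b^2$, we have $S>2P$ and, for some $r$,

$$(1+r^2)b^2\ge2(P-c^2)+1,\qquad 1+r^2\le2(S-P)/S .$$

These give $b^2\ge(P-c^2)(S+1)/(S-P)$, which is equivalent to $N\ge M(1+k)$.

Let $\rho_0$ be the point nearest to zero in the closure of $\mathcal U$, and set $v=(1-\rho_0^2)/(4k)$. Then $xy/v\le k$ on $\mathcal U$.

The function $g$ is a convex quadratic with its minimum at $ac/P\ge0$. For $0\le\rho\le ac/P$, we have $\rho(a^2+c^2)\le2ac$, and hence $S(\rho)\le a^2+c^2<S$. Thus $\rho_0$ lies outside $[0,ac/P]$, and for all $\rho\in\mathcal U$,

$$g(\rho)\ge g(\rho_0)\ge\tfrac14(1-\rho_0^2)(S-P)=(P-c^2)v .$$

By (6), $M_0\ge M$ on $\mathcal U$, and Lemma 1 applies. ∎

## IV. Suboptimality of Single-Layer Relaying and Failure for Complex Channels

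### A. Single-Layer Noisy Network Coding and Digital Links

Ordinary noisy network coding, with a time-sharing variable $Q$, has the rate

$$\min\big\{I(X;Y,\hat Y_R\mid X_R,Q),\ \ I(X,X_R;Y\mid Q)-I(Y_R;\hat Y_R\mid X,X_R,Y,Q)\big\}. \tag{15}$$

Here $X$ and $X_R$ are independent given $Q$ and meet the power constraints. The description $\hat Y_R$ is generated from $(Y_R,X_R,Q)$ by an arbitrary test channel.

We also consider a digital relay link. The destination then receives $cX^n+Z^n$, together with a function of $Y_R^n$ of rate $R_0=\frac12\log(N/A)$. This is the rate at which a Gaussian relay codeword can be decoded while the source is treated as noise.

**Theorem 3.** *Let $\rho_1,\rho_2\in(-1,1)$ with $\rho_2\ne0$, and put*

$$\nu^2=\frac{1-\rho_2^2}{\rho_2^2},\qquad \eta=\frac12\log(1+\nu^2)+\frac12\log\Big(1+\frac{(a-c)^2+2(1-\rho_1)}{\nu^2}\Big).$$

*Suppose that one choice of distributions makes (15) at least $R$ for both correlations, or that one sequence of codes achieves $R$ over the digital link for both correlations. Then*

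$$R\le\tfrac14\log(AN)+\eta/2. \tag{16}$$

*Proof.* All signals in this proof are vectors of length $n$. For $j=1,2$, let $Y_j=cX+\rho_jZ_R+\sigma_jW_j$, with independent $W_1,W_2$. Let $V=Y_R+(\sigma_2/\rho_2)W_2$. The pairs $(X,V)$ and $(X,Y_2)$ determine each other.

Let $J$ be conditionally independent of $(X,W_1,W_2)$ given $Y_R$. Then

$$\begin{aligned}
I(X;J\mid Y_1)&\le I(Y_R;J\mid Y_1)\\
&\le I(Y_R;V\mid Y_1)+I(Y_R;J\mid V,Y_1)\\
&\le I(Y_R;V\mid Y_1)+I(X,Y_R,Y_1;J\mid V)\\
&\le I(Y_R;V\mid Y_1)+I(X;Y_R\mid V)+I(Y_R;J\mid X,Y_2).
\end{aligned}$$

The first term on the last line is at most $h(V-Y_1)-h(\nu W_2)$. The second is at most $h(\nu W_2)-h(Z_R\mid Z_R+\nu W_2)=\frac n2\log(1+\nu^2)$. The maximum-entropy bound on $h(V-Y_1)$ now gives

$$I(X;J\mid Y_1)\le I(Y_R;J\mid X,Y_2)+n\eta. \tag{17}$$

For the digital link, let $J$ be the relay's message. Fano's inequality and $H(J)\le nR_0$ give

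$$nR-o(n)\le\tfrac n2\log A+I(X;J\mid Y_1),$$

$$nR-o(n)\le\tfrac n2\log N-I(Y_R;J\mid X,Y_2).$$

Adding these and using (17) proves (16).

For (15), take $n=1$ and $J=(X_R,\hat Y_R)$, and condition every term on $Q$. The derivation of (17) is unchanged. The first term of (15) at $\rho_1$ and its second term at $\rho_2$ give the same two inequalities without the $o(n)$ terms. ∎

To see that the loss is unbounded, fix $b,c>0$ and take

$$a=c+\epsilon,\qquad \rho_1=1-\epsilon^3,\qquad \rho_2=-1+\epsilon .$$

As $\epsilon\to0$, we have $\eta\to0$ and $S\ge\min\{1/(2\epsilon),\,2c^2/\epsilon\}\to\infty$. For each fixed $M\in(A,N)$, Lemma 2 applies once $\epsilon$ is small, because $k\to0$. Therefore

$$C(\{\rho_1,\rho_2\})\ge\tfrac12\log A+R_0-o(1),$$

whereas (16) equals $\frac12\log A+R_0/2+o(1)$. The difference $R_0/2$ grows without bound with $b$.

### B. Complex Channels

Now let all signals in (1) be complex. The noises $Z_R,W$ are independent $\mathcal{CN}(0,1)$ variables, $|\rho|<1$, and $\sigma^2=1-|\rho|^2$. Take $a=c>0$ and $b>0$. For $s>0$, define

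$$\mathcal H_s=\{\rho:\ |\rho|<1,\ \ |1-\rho|^2=s(1-|\rho|^2)\}.$$

This is the circle with center $1/(1+s)$ and radius $s/(1+s)$, with the point $1$ removed. At every known $\rho\in\mathcal H_s$, the complex form of the compress-and-forward rate [1, Corollary 1] gives

$$C(\{\rho\})\ge\log\Big(1+c^2+\frac{b^2c^2s}{1+c^2+b^2+c^2s}\Big), \tag{18}$$

which is unbounded as $b,s\to\infty$.

**Theorem 4.** *Consider the complex channel with $a=c>0$. For every $m\ge1$ and $\delta>0$, there is a set $\mathcal U\subset\mathcal H_s$ of $m$ points with*

$$C(\mathcal U)\le\log(1+c^2)+\frac1m\log\big((1+b^2)(1+s)\big)+\delta. \tag{19}$$

*Consequently, $C(\mathcal H_s)=\log(1+c^2)$, the capacity without a relay.*

*Proof.* Fix any code of length $n$. All signals below are vectors of length $n$. Let $W'$ and $G$ be standard complex Gaussian vectors, independent of each other and of everything else. Define

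$$V=bX_R+Y_R,\qquad \tilde Z=Z_R+W'/\sqrt s,\qquad \varphi(\tau)=h(V+\tau G\mid X,\tilde Z).$$

None of these depends on $\rho$. We show that the relay's contribution at each $\rho$ is bounded by an increment of $\varphi$, and that the total increment is finite.

Given $X$, we may subtract $cX$ from $V$. By strict causality, $X_{R,i}$ is independent of $Z_{R,i}$. The maximum-entropy bound therefore gives

$$\varphi(\tau)\le n\log\big(\pi e(1+b^2+\tau^2)\big). \tag{20}$$

Both $V^{i-1}$ and $X_{R,i}$ are functions of $(X,Z_R^{i-1})$. Hence

$$\varphi(\tau)\ge h(V\mid X,\tilde Z)\ge\sum_{i=1}^nh(Z_{R,i}\mid Z_R^{i-1},X,\tilde Z)=n\log\frac{\pi e}{1+s}. \tag{21}$$

Let $\rho\in\mathcal H_s$ and $d=1-\rho$. Since $\sigma=|d|/\sqrt s$, circular symmetry lets us realize $\sigma W$ as $-dW'/\sqrt s$. The destination's output is then

$$Y=V-d\tilde Z .$$

Write $Y^{(\tau)}=Y+\tau G$, and take $0<\tau_-<\tau_+$. We make three estimates.

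First, revealing $(X,Z_R)$ shows that

$$h(Y^{(\tau_-)}\mid X)-h(Y\mid X)=I(G;Y^{(\tau_-)}\mid X)\le n\log\Big(1+\frac{s\tau_-^2}{|d|^2}\Big). \tag{22}$$

Second, $h(Y^{(\tau)}\mid X)=\varphi(\tau)+I(\tilde Z;Y^{(\tau)}\mid X)$. The last term is nonincreasing in $\tau$ by data processing, so

$$h(Y^{(\tau_+)}\mid X)-h(Y^{(\tau_-)}\mid X)\le\varphi(\tau_+)-\varphi(\tau_-). \tag{23}$$

Third, $Y^{(\tau_+)}=bX_R+\rho Y_R+dcX+\sigma W+\tau_+G$, and $X_R$ is a function of $Y_R$. Thus

$$\begin{aligned}
I(X;Y^{(\tau_+)})&\le I(X;Y_R)+I(X;Y^{(\tau_+)}\mid Y_R)\\
&\le n\log(1+c^2)+n\log\Big(1+\frac{c^2|d|^2}{\tau_+^2}\Big).
\end{aligned} \tag{24}$$

Adding (22)–(24) and using $h(Y)\le h(Y^{(\tau_+)})$ gives

$$\frac{I(X;Y)}n\le\log(1+c^2)+\frac{\varphi(\tau_+)-\varphi(\tau_-)}n+\log\Big(1+\frac{s\tau_-^2}{|d|^2}\Big)+\log\Big(1+\frac{c^2|d|^2}{\tau_+^2}\Big). \tag{25}$$

On $\mathcal H_s$, the distance $|1-\rho|$ takes every sufficiently small positive value. For small $\epsilon$, choose $\rho_1,\dots,\rho_m\in\mathcal H_s$ with $|1-\rho_j|=\epsilon^{2j}$. Apply (25) at $\rho_j$ with $\tau_+=\epsilon^{2j-1}$ and $\tau_-=\epsilon^{2j+1}$, and average over $j$. The increments of $\varphi$ telescope to $\varphi(\epsilon)-\varphi(\epsilon^{2m+1})$. By (20), (21) and Fano's inequality, every achievable rate satisfies

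$$R\le\log(1+c^2)+\frac1m\log\big((1+b^2+\epsilon^2)(1+s)\big)+\log\big((1+s\epsilon^2)(1+c^2\epsilon^2)\big).$$

A small enough $\epsilon$ gives (19). Letting $m\to\infty$ and $\delta\to0$ gives $C(\mathcal H_s)\le\log(1+c^2)$. A silent relay achieves this rate. ∎

For example, take $a=c=1$ and $s=b^2$. By (18), every known correlation on the circle allows at least $\log(1+b^2)-1$ bits. For three suitably chosen correlations, (19) shows that every code loses at least $\frac13\log(1+b^2)-2-\delta$ bits. For the whole circle, the capacity is exactly one bit, whatever the value of $b$.

## V. Numerical Example

Consider the real channel with $c=1$, $a=1.02$ and $b^2=30$ dB. Let the possible correlations be $\rho_1=1-2\times10^{-7}$ and $\rho_2=-0.998$, so that $S\approx1001$. Evaluating the closed-form expressions gives the following rates.

| Bound or scheme | Bits per channel use |
|---|---|
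| Cut-set bound (2) | 4.98 |
| Compress-and-forward with $\rho$ known (worse of the two cases) | 4.49 |
| Two layers with $\rho$ unknown (Lemma 2, $P=333$) | at least 4.19 |
| Any single-layer scheme (15) with $\rho$ unknown (Theorem 3) | at most 2.78 |
| Decode-and-forward | 0.51 |

The two-layer scheme is within 0.3 bit of compress-and-forward with a known correlation. Every single-layer scheme falls at least 1.4 bits further behind.

## VI. Conclusion

This paper determines whether knowledge of the noise correlation is needed for a constant gap on the Gaussian relay channel with known gains. For real channels it is not: a two-layer scheme, combined with decode-and-forward and direct transmission, retains the gap of $\frac12\log3$ bits. Ordinary noisy network coding does not retain any constant gap. For complex channels with equal source gains, an unknown correlation can remove the entire benefit of the relay, whatever code is used. The smallest possible constant for the real channel is left open.
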